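\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mik}{\mathcal{M}_0}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Exc}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bc}{\boldsymbol{c}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title[Networks of p.d.e.\ with incommensurate lengths]{Controllability of networks of second order p.d.e.\ with incommensurate lengths}
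\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of one-dimensional second order p.d.e.\ with constant
coefficients as modules over rings of compactly supported Mikusi\'nski
operators. Woittennek and Mounier showed that freeness, torsion freeness and
spectral controllability coincide if the branches have commensurate lengths and
a common characteristic polynomial. We drop both assumptions. For a given
network with $l$ branches, and all lengths outside a set of Hausdorff dimension
at most $l-1$, the presentation matrix has a Smith form over an explicit larger
ring, and the three properties again coincide. For arbitrary lengths and
independent boundary conditions, we characterize freeness over the ring $\Mik$
of all compactly supported operators by an integral form of the Hautus test.
For two strings with a common input and an irrational length ratio, the test
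reads $\sum(q_\nu^{-1}\log q_{\nu+1})^2<\infty$, where the $q_\nu$ are the
denominators of the convergents of the ratio. This shows that the dimension
bound is optimal for $l\geqslant2$.
\end{abstract}
\maketitle

\section{Introduction}
Motion planning for a linear system is simplest when all its trajectories can be
written in terms of a few arbitrary functions. In the module theoretic language
of Fliess \cite{Fli90}, this means that the system module is free, and a basis
is called a flat output. Such a parametrization allows one to join the past of
one trajectory to the future of another, which is controllability in the sense
of Willems \cite{Wil91}. Two weaker properties are easier to check: torsion
freeness, which excludes autonomous variables, and spectral controllability,
which is a rank condition of Hautus type. In finite dimension all these notions
agree. For distributed parameter systems their relation depends on the ring of
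operators that is used \cite{FliMou98,Mou98}.

For commensurate delays a suitable ring was found by Breth\'e and Loiseau
\cite{BreLoi96} and by Gluesing-Luerssen \cite{Glu97}. Woittennek and Mounier
\cite{WM} carried this theory over to networks of parabolic or hyperbolic
equations of second order. They construct a B\'ezout domain of Mikusi\'nski
operators and deduce their main result \cite[Theorem~4.1]{WM}: the system module
is the direct sum of a torsion module and a free module, and freeness, torsion
freeness and spectral controllability are equivalent. Their argument needs two
hypotheses. All branches have the same characteristic polynomial, and all lengths
are rational multiples of a single one. The first excludes, for instance, a string
coupled to a heat conducting rod. The second confines the length vector to
countably many rays.

Without these hypotheses small divisors appear. Their effect on B\'ezout equations
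between distributions goes back to Petersen and Meisters \cite{PetMei78}, and the
resulting difficulties for incommensurate delays are surveyed in \cite{GVZ01}.
State space controllability of networks also depends on Diophantine conditions
\cite{DagZua06}; Hautus criteria for it in hyperbolic systems are given in
\cite{CFMS}. The underlying question is how small several exponential polynomials
can be at the same point. It was studied by Berenstein and Yger
\cite{BerYge86,BerYge88}, and for prescribed frequencies it leads to open problems
of transcendence theory. Even the finiteness of the common zeros of coprime
exponential polynomials is known in general only under Schanuel's conjecture; see
Yao \cite{Yao26}, who obtains a polylogarithmic count unconditionally by
o-minimal methods.

In this contribution each branch has its own characteristic polynomial and the
lengths need not be commensurate. We obtain two results. The first
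(Theorem~\ref{thm:main}) concerns a fixed network whose lengths depend on $d$
real parameters through a rational matrix, each parameter being shared only by
branches with the same characteristic polynomial. Outside a set of parameters of
Hausdorff dimension at most $d-1$, the presentation matrix has a Smith form, and
all the assertions of \cite[Theorem~4.1]{WM} hold. The exceptional set depends on
the network, and it is empty for $d=1$, which is the case treated in \cite{WM}.
Our coefficient ring is larger than the one used there, and an enlargement cannot
be avoided (Remark~\ref{rem:small}). For hyperbolic networks it is the ring of
distributions with compact support. The second result (Theorem~\ref{thm:all})
holds for all lengths, provided that the boundary conditions are independent. It
gives a necessary and sufficient condition for freeness over the ring $\Mik$ of
all compactly supported Mikusi\'nski operators. For two strings this condition
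becomes an explicit arithmetic one, and it shows that the bound $d-1$ cannot be
lowered.

The passage to a module and the idea of halving the lengths are taken from
\cite{WM}. The division algorithm of that paper has no analogue for several
independent lengths. We replace it by a {\L}ojasiewicz inequality for almost all
lengths, combined with H\"ormander's theorem on generators \cite{Hor67}. B\'ezout
identities alone do not produce a basis. For that we use a quantitative version
of the general position arguments familiar from algebraic $K$-theory.

Section~\ref{sec:model} describes the models, the operator rings and the system
module. The Smith form is constructed in Section~\ref{sec:ring}, and the
controllability results are derived in Section~\ref{sec:contr}.
Section~\ref{sec:example} treats the two strings. An appendix contains the growth
estimates for $\Mik$.

\section{Networks with arbitrary lengths as convolutional systems}\label{sec:model}
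\subsection{The class of models}
Consider $l$ branches with distributed variables $\bw_1,\dots,\bw_l$, each having
two components, and lumped variables $\bu=(u_1,\dots,u_m)$. They satisfy
\begin{subequations}\label{eq:bvp}
\begin{equation}\label{eq:pde}
 \partial_x\bw_i=A_i\bw_i+B_i\bu,\qquad 0\leqslant x\leqslant\ell_i,
\end{equation}
together with the $q$ boundary conditions
\begin{equation}\label{eq:bc}
 \sum_{i=1}^l\big(L_i\bw_i(0)+R_i\bw_i(\ell_i)\big)+D\bu=0 .
\end{equation}
All matrices have entries in $\C[s]$, where $s$ stands for the time derivative.
We assume
\begin{equation}\label{eq:char}
 \det(\lambda I-A_i)=\lambda^2-\sigma_i,\quad
 \sigma_i=a_is^2+b_is+c_i\neq0,\quad a_i\geqslant0,\quad b_i,c_i\in\C .
\end{equation}
\end{subequations}
Thus wave, telegraph, heat and Schr\"odinger equations may occur in the same
network. By a \emph{network} we mean these matrices, the lengths being regarded as
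parameters. Some of the lengths may be tied together by rational relations.

\begin{definition}
A \emph{length pattern} is a matrix $\Gamma\in\Q^{l\times d}$ without zero columns
such that $\sigma_i=\sigma_{i'}$ whenever some column has nonzero entries in the
rows $i$ and $i'$. The associated lengths are
$(\ell_1,\dots,\ell_l)^T=\Gamma\theta$ with $\theta\in\R^d$.
\end{definition}

Unrelated lengths correspond to $\Gamma=I$ and $d=l$, and the setting of \cite{WM}
to $d=1$. The signs of the $\ell_i$ play no role in the formulas below, so we let
$\theta$ range over all of $\R^d$.

\subsection{Operator rings}
Operators are identified with their Laplace transforms, so that $s$ is also a
complex variable. The letter $K$ denotes positive constants which may change from
one occurrence to the next.

\begin{definition}
A \emph{weight} is a continuous function $p:\C\to\R$ such that
\begin{enumerate}
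\item $p(s)\geqslant\log(\e+|s|)$,
\item $p(s')\leqslant Kp(s)$ for $|s-s'|\leqslant1$,
\item $K^{-1}p\leqslant\tilde p\leqslant Kp$ for some subharmonic function $\tilde p$.
\end{enumerate}
By $\A_p$ we denote the ring of entire functions $f$ with $|f|\leqslant\e^{Kp}$ for
some $K=K(f)$. A vector over $\A_p$ is \emph{unimodular} if its entries generate
the unit ideal.
\end{definition}

The ring $\A_p$ is a domain containing $\C[s]$. It is closed under differentiation,
and under division by a polynomial whenever the quotient is entire.

\begin{theorem}[H\"ormander \cite{Hor67}]\label{thm:hor}
A vector $(f_1,\dots,f_k)$ over $\A_p$ is unimodular if and only if
$\sum_i|f_i|\geqslant\e^{-Kp}$ on $\C$ for some $K$.
\end{theorem}

The weight attached to the network is
\[
 p_0(s)=\log(\e+|s|)+\sum_{i=1}^l\big|\re\sqrt{\sigma_i(s)}\big| ,
\]
and we write $\A_0=\A_{p_0}$. Condition (2) holds because the branches of
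$\sqrt{\sigma_i}$ have bounded derivatives near infinity. Condition (3) holds because
$|\re\sqrt g|$ is subharmonic for every entire $g$: it is continuous, it vanishes at
the zeros of $g$, and elsewhere it is locally the modulus of a harmonic function.
From \eqref{eq:char} one obtains
\begin{equation}\label{eq:p0}
 p_0(s)\leqslant K\big(1+|\re s|+|\im s|^{1/2}\big).
\end{equation}
If all $a_i$ are positive, then $p_0$ is comparable to $\log(\e+|s|)+|\re s|$, and
$\A_0$ is the ring of distributions with compact support.

Let $\Mik$ be the ring of Mikusi\'nski operators with compact support \cite{Boe73}.
By a theorem of Burzyk \cite{Bur89}, the Laplace transform identifies $\Mik$ with the
Cartwright class, which consists of the entire functions $f$ of exponential type with
\[
 \int_\R\frac{\log^+|f(\ii\tau)|}{1+\tau^2}\,d\tau<\infty .
\]
In particular $\A_0\subset\Mik$ by \eqref{eq:p0}. By Krein's theorem, the Cartwright
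class consists of the entire functions that are of bounded type in both half planes
$\pm\re s>0$ \cite[Lecture~16]{Lev96}. Hence an entire quotient of two elements of
$\Mik$ belongs to $\Mik$.

\begin{definition}
A \emph{majorant} is a Lipschitz function $\Omega:\R\to\R$ such that
$\Omega(\tau)\geqslant\log(\e+|\tau|)$ and
$\int_\R\Omega(\tau)(1+\tau^2)^{-1}d\tau<\infty$. We put
$p_\Omega(s)=|\re s|+\Omega(\im s)$.
\end{definition}

The following description of $\Mik$ is proved in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:union}
For every majorant $\Omega$ the function $p_\Omega$ is a weight, and $\Mik$ is the
union of the rings $\A_{p_\Omega}$.
\end{proposition}

Since a sum of majorants is a majorant, any finite subset of $\Mik$ lies in one of
these rings.

\subsection{The system module}
Put $C_i(x)=\cosh(x\sqrt{\sigma_i})$ and
$S_i(x)=\sinh(x\sqrt{\sigma_i})/\sqrt{\sigma_i}$. As in \cite[Section~2]{WM}, the
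solution of \eqref{eq:pde} is $\bw_i(x)=\Phi_i(x)\bw_i(0)+\Psi_i(x)\bu$, where
\[
 \Phi_i=C_iI+S_iA_i,\qquad \Psi_i=\Big(S_iI+\frac{C_i-1}{\sigma_i}A_i\Big)B_i .
\]
For each $x$ these matrices have entries in $\A_0$. Let $\bc$ collect the $n=2l+m$
variables $\bw_1(0),\dots,\bw_l(0),\bu$. Then \eqref{eq:bc} becomes $P\bc=0$ with
\[
 P=\Big(L_1+R_1\Phi_1(\ell_1),\ \dots,\ L_l+R_l\Phi_l(\ell_l),\
 D+\sum_{i=1}^lR_i\Psi_i(\ell_i)\Big)\in\A_0^{q\times n}.
\]

\begin{definition}
For a ring $R\subseteq\Mik$ containing the entries of $P$, the \emph{system module} is
$\Sigma_R=R^{1\times n}/R^{1\times q}P$. The system is \emph{spectrally controllable}
if the rank of $P(s)$ is the same for all $s\in\C$. The boundary conditions are
\emph{independent} if $P$ has rank $q$ over the field of meromorphic functions.
\end{definition}

\section{The matrix $P$ has a Smith form for almost all lengths}\label{sec:ring}
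We first show that, for almost all $\theta$, the minors of $P$ generate principal
ideals of $\A_0$. We then turn this information into a diagonal form.

\subsection{Common divisors}
Fix a length pattern $\Gamma$. After rescaling $\theta$ we may assume that its entries
are even integers. Put $s=\zeta^2$. For $j=1,\dots,d$, let $\lambda_j$ be a square root,
meromorphic at $\zeta=\infty$, of the polynomial $\sigma_i$ that belongs to the $j$th
column of $\Gamma$. For equal polynomials we choose equal roots.

The field $E=\C(s)(\lambda_1,\dots,\lambda_d)$ consists of germs that are meromorphic at
$\zeta=\infty$, and it is stable under $d/ds$. It is a Galois extension of $\C(s)$, whose
group $G$ acts by $g\lambda_j=\chi_j(g)\lambda_j$ with $\chi_j(g)=\pm1$. We extend this
action to the factorial ring
\[
 \T=E[z_1^{\pm1},\dots,z_d^{\pm1}]
\]
by $gz_j=z_j^{\chi_j(g)}$. For $F\in\T$, $\theta\in\R^d$ and large $|\zeta|$, let
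$F_\theta(\zeta)$ be the value of $F$ at $z_j=\exp(\theta_j\lambda_j(\zeta))$. Clearly
$|F_\theta|\leqslant\e^{Kp_0}$ for large $|\zeta|$.

The elements $(z_j+z_j^{-1})/2$ and $(z_j-z_j^{-1})/(2\lambda_j)$ are invariant and
generate $\T$ over $E$. By averaging coefficients over $G$, one sees that they generate
the ring $\T^G$ of invariants over $\C(s)$. Therefore, if $F\in\T^G$, then $F_\theta$
extends to a meromorphic function of $s$, and there is a nonzero polynomial $\varpi$ with
$\varpi F_\theta\in\A_0$ for all $\theta$. Each minor of $P$ is of the form $F_\theta$,
where $F\in\T^G$ does not depend on $\theta$ and contains only even powers of the $z_j$.

\begin{lemma}\label{lem:gauss}
Laurent polynomials in $z_1,\dots,z_d$ over a field are coprime if and only if, for every
$j$, the ideal they generate contains a nonzero element that does not involve $z_j$.
\end{lemma}
\begin{proof}
By Gauss's lemma, coprime elements remain coprime as Laurent polynomials in $z_j$ over the
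field of rational functions in the other variables. That ring is principal, and it
suffices to clear denominators in a B\'ezout identity. Conversely, in a divisor of an
element not involving $z_j$, all terms have the same exponent of $z_j$. If this holds for
every $j$, the divisor is a monomial and hence a unit.
\end{proof}

The next lemma extends to several variables the halving of the argument in
\cite[Section~3.1]{WM}.

\begin{lemma}\label{lem:gcd}
Let $F_1,\dots,F_k\in\T^G$ be not all zero and contain only even powers of the $z_j$.
Then they have a greatest common divisor in $\T$ that belongs to $\T^G$.
\end{lemma}
\begin{proof}
Let $H$ be a greatest common divisor in $E[z_1^{\pm2},\dots,z_d^{\pm2}]$. By
Lemma~\ref{lem:gauss} it is also one in $\T$. The highest and the lowest exponent of $z_j$
in $H$ are even. After multiplying $H$ by a monomial of $\T$, we may therefore assume that
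their sum is zero for every $j$. This normalization determines $H$ up to a factor in
$E^\times$, and it is preserved by $G$. Hence $gH\in E^\times H$ for all $g\in G$. By the
linear independence of automorphisms there is $\beta\in E$ with
$\sum_{g}g(\beta H)\neq0$. This sum is invariant and lies in $E^\times H$.
\end{proof}

\subsection{A lower bound for coprime elements}
We call a set or a function \emph{definable} if it is globally subanalytic. Definable sets
include the semialgebraic sets and the graphs of analytic functions restricted to compact
boxes, and they are closed under Boolean operations and projections. We use the following
facts \cite{DriMil96}.
\begin{itemize}
\item[(D1)] A definable map has a definable section over its image. A definable function
on an open set is analytic on a dense open subset.
\item[(D2)] A positive definable function of $T\in(T_0,\infty)$ is at least $T^{-N}$ for
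some $N$ and all large $T$.
\item[(D3)] In a definable family of sets, the number of connected components is bounded.
\end{itemize}

\begin{proposition}\label{prop:loj}
Let $F_1,\dots,F_k\in\T$ be coprime. Let $\Exc$ be the set of those $\theta\in\R^d$ for
which there is no $K$ such that
\begin{equation}\label{eq:loj}
 \sum_{i=1}^k|F_{i,\theta}(\zeta)|\geqslant\e^{-Kp_0(\zeta^2)}
 \quad\text{for all sufficiently large }|\zeta| .
\end{equation}
Then $\Exc$ has Hausdorff dimension at most $d-1$. If $d=1$, it is empty.
\end{proposition}
\begin{proof}
If $d=1$, Lemma~\ref{lem:gauss} gives an identity $\sum_iG_iF_i=1$ in $\T$, which implies
\eqref{eq:loj} for every $\theta$. Let $d\geqslant2$. It suffices to consider $\theta$ in a
fixed compact cube $\Theta$.

Choose an integer $\varrho_0\geqslant2$ with the following properties. For
$|\zeta|>\varrho_0$, the $\lambda_j$ and the coefficients of the $F_i$ are holomorphic, the
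$\lambda_j$ do not vanish, and the complex Laurent polynomials $F_i(\zeta,\cdot)$ are
coprime. The last property is obtained by specializing the identities provided by
Lemma~\ref{lem:gauss}. The set
\[
 Z=\{(\zeta,z):|\zeta|>\varrho_0,\ z\in(\C^\times)^d,\ F_i(\zeta,z)=0\text{ for all }i\}
\]
then has fibres of complex dimension at most $d-2$ over $\zeta$. Thus
$\dim Z\leqslant d-1$.

The functions $F_{i,\theta}$ need not be definable. We therefore work in small cells and
treat the values of the exponentials at a base point as free parameters. Let
$y=(\zeta_0,\theta_0,z_0)$ with $|\zeta_0|\geqslant\varrho_0+2$, $\theta_0\in\Theta$ and
$z_0\in(\C^\times)^d$, and put
\[
 \|y\|=|\zeta_0|+\sum_j\big(|z_{0,j}|+|z_{0,j}|^{-1}\big),\qquad\rho=|\zeta_0|^{-2}.
\]
For $t\in\C$ with $|t|\leqslant1$ and $v\in[0,1]^d$ set
\begin{equation}\label{eq:chart}
 \zeta=\zeta_0+\rho t,\qquad
 z_j=z_{0,j}\exp\big((\theta_{0,j}+\rho v_j)\lambda_j(\zeta)-\theta_{0,j}\lambda_j(\zeta_0)\big),
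\end{equation}
and define
\[
 \phi(y,v)=\min_{|t|\leqslant1}\sum_{i=1}^k|F_i(\zeta,z)| .
\]
Since $\lambda_j=O(|\zeta|^2)$ and $d\lambda_j/d\zeta=O(|\zeta|)$, the argument of the
exponential in \eqref{eq:chart} is bounded uniformly in $y,t,v$. The $\lambda_j$ and the
coefficients of the $F_i$ are definable on $|\zeta|\geqslant\varrho_0+1$, being meromorphic
at infinity. Hence $\phi$ is continuous and definable.

\textbf{Step 1.} For no $y$ does $\phi(y,\cdot)$ vanish on a nonempty open set. Otherwise
(D1) gives a real analytic function $t(v)$ on a smaller open set such that \eqref{eq:chart}
maps $(t(v),v)$ into $Z$. This function extends holomorphically to an open subset of
$\C^d$, and the equations $F_i=0$ persist by the identity theorem. As
$\lambda_j(\zeta)\neq0$, the map $(t,v)\mapsto(\zeta,z)$ is locally biholomorphic. Thus $Z$
contains a complex manifold of dimension $d$, a contradiction.

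\textbf{Step 2.} For large real $T$, consider the minimum of $\max_{v\in J}\phi(y,v)$ over
all $y$ with $\|y\|\leqslant T$ and all closed axis-parallel cubes $J\subseteq[0,1]^d$ of
side $1/T$. It is positive by Step~1 and compactness, and it is a definable function of
$T$. By (D2) there are $N_0$ and $T_0$ such that
\begin{equation}\label{eq:cube}
 \max_{v\in J}\phi(y,v)\geqslant T^{-N_0}
 \quad\text{if }T\geqslant\max\{T_0,\|y\|\}\text{ and }J\text{ has side }1/T .
\end{equation}

\textbf{Step 3.} Let $T\geqslant\max\{T_0,\|y\|\}$ be an integer, and divide $[0,1]^d$ into
$T^d$ closed cubes. We claim that at most $KT^{d-1}$ of them meet the set
\[
 B(y,T)=\{v\in[0,1]^d:\phi(y,v)\leqslant T^{-N_0}/2\},
\]
with $K$ independent of $y$ and $T$. We count as in Vitushkin's theory of variations
\cite{YomCom04}.

Choose $\varepsilon\in(T^{-N_0}/2,T^{-N_0})$ different from the values of $\phi(y,\cdot)$ at
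the vertices of the grid, and let $X=\{v:\phi(y,v)=\varepsilon\}$. By \eqref{eq:cube}, a
cube that meets $B(y,T)$ also meets $X$. Take a face of this cube of least dimension that
meets $X$, and let $\Pi$ be its affine span. Then $\dim\Pi\geqslant1$, and $X$ misses the
relative boundary of the face. So the face contains a whole component of $X\cap\Pi$. There
are $O(T^{d-1})$ possible planes $\Pi$. By (D3), the number of components of $X\cap\Pi$ is
bounded independently of $y$, $\varepsilon$ and $\Pi$. Each component lies in at most $2^d$
cubes. This proves the claim.

\textbf{Step 4.} For each integer $\nu\geqslant\varrho_0+2$, cover
$\{\nu\leqslant|\zeta|\leqslant\nu+1\}\times\Theta$ by $O(\nu^{2d+5})$ cells
\[
 \{|\zeta-\zeta_0|\leqslant\rho\}\times(\theta_0+\rho[0,1]^d)
\]
with base points $(\zeta_0,\theta_0)$ in this set. To each cell attach the parameter $y$
with $z_{0,j}=\exp(\theta_{0,j}\lambda_j(\zeta_0))$. Then \eqref{eq:chart} becomes
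$z_j=\exp(\theta_j\lambda_j(\zeta))$ with $\theta=\theta_0+\rho v$, and
$\|y\|\leqslant\e^{Kp_0(\zeta_0^2)}$.

Fix $\eta>0$ and put $T=\lceil\e^{Np_0(\zeta_0^2)}\rceil$. If $N$ is large, then
$T\geqslant\max\{T_0,\|y\|,\nu^{2N}\}$ for all cells. By Step~3, the set
$\theta_0+\rho B(y,T)$ is covered by $KT^{d-1}$ cubes of side at most $1/T$. Summed over
all cells, the $(d-1+\eta)$th powers of these sides give at most
\[
 K\sum_{\nu}\nu^{2d+5-2N\eta},
\]
which is finite for large $N$. Hence the points $\theta$ that lie in infinitely many of the
sets $\theta_0+\rho B(y,T)$ form a null set for the Hausdorff measure of dimension
$d-1+\eta$.

Let $\theta\in\Theta$ be any other point. For large $|\zeta|$, the left hand side of
\eqref{eq:loj} exceeds $T^{-N_0}/2$, where $T$ belongs to a cell containing
$(\zeta,\theta)$. Since $|\zeta^2-\zeta_0^2|\leqslant1$, this gives \eqref{eq:loj}. Thus
$\dim(\Exc\cap\Theta)\leqslant d-1+\eta$ for every $\eta>0$.
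\end{proof}

\begin{proposition}\label{prop:principal}
There is a set $\Exc\subset\R^d$ of Hausdorff dimension at most $d-1$, empty if $d=1$, such
that for $\theta\notin\Exc$ every family of minors of $P$ generates a principal ideal of
$\A_0$.
\end{proposition}
\begin{proof}
There are finitely many families, so it suffices to treat one, say $f_i=F_{i,\theta}$ with
the $F_i$ not all zero. By Lemma~\ref{lem:gcd} we have $F_i=HF_i'$ with $H,F_i'\in\T^G$ and
the $F_i'$ coprime. Moving a polynomial in $s$ from one factor to the other, we may assume
that $F'_{i,\theta}\in\A_0$ for all $\theta$.

Let $\theta$ lie outside the set that Proposition~\ref{prop:loj} attaches to the $F_i'$. By
\eqref{eq:loj}, the $F'_{i,\theta}$ have finitely many common zeros. Let $\varpi$ be a
polynomial with exactly these zeros, counted with their common multiplicities. The functions
$g_i=F'_{i,\theta}/\varpi\in\A_0$ have no common zero. They satisfy
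$\sum_i|g_i|\geqslant\e^{-Kp_0}$ near infinity, and hence everywhere. By
Theorem~\ref{thm:hor}, $\sum_ih_ig_i=1$ for some $h_i\in\A_0$. The function
$f=\varpi H_\theta$ satisfies $f_i=fg_i$. Therefore $f=\sum_ih_if_i$ lies in $\A_0$ and
generates the ideal.
\end{proof}

\subsection{Reduction to diagonal form}
In this subsection $p$ is an arbitrary weight and $\A=\A_p$. For a matrix $M$ over $\A$, we
write $I_k(M)$ for the ideal generated by its minors of order $k$.

\begin{definition}
A nonzero $f\in\A$ is \emph{tame} if $|f|^{-\kappa}\e^{-Np}$ is integrable over $\C$ for some
$\kappa,N>0$.
\end{definition}

The constant $1$ is tame, every divisor of a tame element is tame, and $\kappa$ may always be
decreased. A tame $f$ without zeros is a unit. Indeed, $|f|^{-\kappa}$ is then subharmonic,
and the mean value inequality on unit discs gives $|1/f|\leqslant\e^{Kp}$.

\begin{lemma}\label{lem:tame}
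For every $\theta$, each nonzero minor $f$ of $P$ is tame in $\A_0$.
\end{lemma}
\begin{proof}
For large $|\zeta|$ write $f=g_1+\dots+g_k$ with $g_i=\beta_i\exp\mu_i$, where $\beta_i\in E$
and $\mu_i$ is a real linear combination of the $\lambda_j$. Choose $k$ minimal. Then the
$g_i$ are linearly independent over $\C$. Their Wronskian with respect to $s$ is therefore
$\beta\exp(\sum_i\mu_i)$ with $\beta\in E^\times$, and its modulus is at least $\e^{-Kp_0}$
for large $|s|$. The Wronskian does not change if $g_1$ is replaced by $f$. Expanding along
this column gives
\[
 \sum_{j<k}|f^{(j)}(s)|\geqslant\e^{-Kp_0(s)}\quad\text{for large }|s| .
\]

Let $J$ be a unit square far from the origin, and let $p_J$ be the value of $p_0$ at its
centre. Since all derivatives of $f$ lie in $\A_0$, we can divide $J$ into at most
$\e^{Kp_J}$ squares, on each of which $\re(\omega f^{(j)})\geqslant\gamma=\e^{-Kp_J}$ for some
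$j<k$ and some constant $\omega$ of modulus one.

We now use the classical sublevel set estimate \cite{CCW99}: if a real function $g$ on an
interval satisfies $g^{(j)}\geqslant\gamma$ with $j\geqslant1$, then
$\{|g|\leqslant\varepsilon\}$ has measure at most $K_j(\varepsilon/\gamma)^{1/j}$. Apply it to
$\re(\omega f)$ on horizontal segments; the case $j=0$ is trivial. For $\kappa=1/k$, it follows
that the integral of $|f|^{-\kappa}$ over each small square is at most $K\gamma^{-\kappa}$. So
the integral over $J$ is at most $\e^{Kp_J}$. Summing over the squares $J$ shows that
$|f|^{-\kappa}\e^{-Np_0}$ is integrable near infinity for large $N$. On the remaining bounded
set it is integrable once $\kappa$ is small enough.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $M\in\A^{q\times n}$ satisfy $I_1(M)=\A$, and let $I_2(M)$ contain a tame element $\Delta$.
Then $Mv$ is unimodular for almost every constant vector $v\in\C^n$.
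\end{lemma}
\begin{proof}
Let $\alpha_1\geqslant\alpha_2$ be the two largest singular values of $M(s)$. We have
$\e^{-Kp}\leqslant\alpha_1\leqslant\e^{Kp}$. Every minor of order two is bounded by
$\alpha_1\alpha_2$, and so $\alpha_2\geqslant\e^{-Kp}|\Delta|$. Choose $\kappa\in(0,1)$ as in the
definition of tameness of $\Delta$. In suitable unitary coordinates, which depend on $s$,
\[
 |M(s)v|^{2+\kappa/2}\geqslant(\alpha_1|v_1|)^{2-\kappa/2}(\alpha_2|v_2|)^{\kappa}.
\]
Both exponents on the right are smaller than $2$. Integration over the unit ball of $\C^n$
therefore gives
\[
 \int_{|v|\leqslant1}|M(s)v|^{-2-\kappa/2}\,dv\leqslant\e^{Kp(s)}|\Delta(s)|^{-\kappa}.
\]
By Fubini's theorem there is $N$ such that $|Mv|^{-2-\kappa/2}\e^{-Np}$ is integrable over $\C$
for almost every $v$ in the ball, and hence for almost every $v\in\C^n$.

Fix such a $v$, and suppose that $|M(s_0)v|\leqslant\varepsilon$ with
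$0<\varepsilon\leqslant1$. Since the derivatives of the entries of $M$ lie in $\A$, we have
$|Mv|\leqslant2\varepsilon$ on the disc of radius $\varepsilon\e^{-Kp(s_0)}$ about $s_0$. This
disc contributes at least $\varepsilon^{-\kappa/2}\e^{-Kp(s_0)}$ to a finite integral. Thus
$\varepsilon\geqslant\e^{-Kp(s_0)}$, with $K$ independent of $s_0$ and $\varepsilon$. It follows
that $|Mv|\geqslant\e^{-Kp}$, and Theorem~\ref{thm:hor} applies.
\end{proof}

\begin{lemma}\label{lem:hermite}
For every unimodular row $f\in\A^{1\times n}$ there is $V\in\mathrm{GL}_n(\A)$ with
$fV=(1,0,\dots,0)$.
\end{lemma}
\begin{proof}
The case $n=1$ is trivial, so let $n\geqslant2$. The matrix $\diag(f,f)\in\A^{2\times2n}$ has the
products $f_if_j$ among its minors, and hence $I_1=I_2=\A$. Lemma~\ref{lem:generic} gives linearly
independent $v,v'\in\C^n$ such that $(fv,fv')$ is unimodular. After a constant change of basis we
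may therefore assume $g_1f_1+g_2f_2=1$ with $g_1,g_2\in\A$. The matrix
$\left(\begin{smallmatrix}g_1&-f_2\\g_2&f_1\end{smallmatrix}\right)$ has determinant $1$ and turns
$(f_1,f_2)$ into $(1,0)$. Column operations remove the other entries.
\end{proof}

\begin{proposition}\label{prop:smith}
Let $M\in\A^{q\times n}$ have rank $r\geqslant1$, and assume that
\begin{itemize}
\item[(a)] the ideals $I_1(M),\dots,I_r(M)$ are principal,
\item[(b)] the minors of order $r$ of some $r$ independent rows generate a principal ideal,
\item[(c)] $I_r(M)$ contains a tame element.
\end{itemize}
Then there are $U\in\mathrm{GL}_q(\A)$ and $V\in\mathrm{GL}_n(\A)$ such that
\begin{equation}\label{eq:smith}
 UMV=\begin{pmatrix}\diag(\delta_1,\dots,\delta_r)&0\\0&0\end{pmatrix},
 \qquad\delta_1\mid\delta_2\mid\dots\mid\delta_r\neq0 .
\end{equation}
\end{proposition}
\begin{proof}
The $r$th compound matrix of $M$ has rank one. Its nonzero rows are thus proportional over the field
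of fractions, and they generate isomorphic ideals. Hence (b) holds for every choice of independent
rows. Together with the Cauchy--Binet formula, this shows that (a)--(c) are preserved when $M$ is
multiplied on either side by an invertible matrix. They are also preserved when $M$ is divided by a
common factor of its entries. Dividing by a generator $\delta_1$ of $I_1(M)$, we may assume
$I_1(M)=\A$.

We first make the first column unimodular. If $r=1$, then by (b) some nonzero row is a multiple of a
unimodular row. By Lemma~\ref{lem:hermite} we may assume that this row vanishes outside the first
column. As the rank is one, all other columns then vanish, and the first one is unimodular. If
$r\geqslant2$, then $I_2(M)\supseteq I_r(M)$ contains a tame element. Lemma~\ref{lem:generic} gives a
constant $v$ for which $Mv$ is unimodular, and we take $v$ as the first vector of a basis of $\C^n$.

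Now Lemma~\ref{lem:hermite}, transposed, and column operations bring $M$ into the form $\diag(1,M')$,
where $M'$ has rank $r-1$. For $r=1$ we are done. Otherwise $I_k(M')=I_{k+1}(M)$ for all
$k\geqslant1$, and the nonzero minors of order $r$ of $\diag(1,M')$ are exactly the nonzero minors of
order $r-1$ of $M'$. So $M'$ satisfies (a)--(c), and induction on $r$ completes the proof.
\end{proof}

\section{Controllability analysis}\label{sec:contr}
\subsection{Almost all lengths}
The preceding results combine to give our main theorem.

\begin{theorem}\label{thm:main}
Let a network \eqref{eq:bvp} and a length pattern $\Gamma\in\Q^{l\times d}$ be given. There is a set
$\Exc\subset\R^d$ of Hausdorff dimension at most $d-1$, empty if $d=1$, such that the following holds
for the lengths $\Gamma\theta$ whenever $\theta\notin\Exc$.
\begin{enumerate}
\item The matrix $P$ has a Smith form \eqref{eq:smith} over $\A_0$.
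\item For every ring $R$ with $\A_0\subseteq R\subseteq\Mik$,
\[
 \Sigma_R\cong R/(\delta_1)\oplus\dots\oplus R/(\delta_r)\oplus R^{n-r}.
\]
In particular, $\Sigma_R$ is the direct sum of its torsion submodule and a free module.
\item For every such $R$, the module $\Sigma_R$ is free if and only if it is torsion free, and this
holds if and only if the system is spectrally controllable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Exc$ from Proposition~\ref{prop:principal} and let $\theta\notin\Exc$. The case $P=0$ is trivial.
Otherwise $P$ satisfies (a) and (b) of Proposition~\ref{prop:smith} by the choice of $\Exc$, and it
satisfies (c) by Lemma~\ref{lem:tame}. This proves (1), and (2) follows.

By (2), both freeness and torsion freeness of $\Sigma_R$ mean that all $\delta_k$ are units of $R$.
Since $U(s)$ and $V(s)$ are invertible for every $s$, spectral controllability means that no $\delta_k$
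has a zero. A unit of $R$ has no zeros. Conversely, each $\delta_k$ divides every minor of order $r$ of
$P$ and is therefore tame. If it has no zeros, it is a unit of $\A_0$, and hence of $R$.
\end{proof}

\begin{remark}
The bound on the dimension is stable under countable unions. For fixed $\Gamma$, one set $\Exc$
therefore serves all networks with algebraic coefficients for which $\Gamma$ is a length pattern. For
$d=1$ the theorem recovers the assertions of \cite[Theorem~4.1]{WM} over $\A_0$. In that case \cite{WM}
obtains them over a smaller ring and provides an algorithm.
\end{remark}

\subsection{Arbitrary lengths}
For exceptional lengths, the Hautus test has to be made quantitative. Let $P$ have rank $q$, and let
$\mu(s)$ be the sum of the moduli of the minors of order $q$ of $P(s)$. Spectral controllability means
that $\mu$ has no zeros. For $c>0$ put
\[
 \omega_c(\tau)=\sup_{s\in\C}\Big(\log\frac1{\mu(s)}-c\,|s-\ii\tau|\Big)^+\in[0,\infty].
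\]

\begin{theorem}\label{thm:all}
Let $P\in\Mik^{q\times n}$ have rank $q$. In particular, $P$ may come from a network \eqref{eq:bvp} with
arbitrary lengths and independent boundary conditions. Then $\Sigma_{\Mik}$ is torsion free if and only
if the system is spectrally controllable. Moreover, the following are equivalent:
\begin{enumerate}
\item $\Sigma_{\Mik}$ is free;
\item $\Sigma_{\Mik}$ is projective;
\item $\mu\geqslant\e^{-Kp_\Omega}$ on $\C$ for some majorant $\Omega$ and some $K$;
\item $\displaystyle\int_\R\frac{\omega_c(\tau)}{1+\tau^2}\,d\tau<\infty$ for some $c>0$.
\end{enumerate}
\end{theorem}

The first assertion is of a known type, see \cite{Mou98} and \cite[Remark~4.1]{WM}. The point of the
theorem is the characterization of freeness.

\begin{proof}
Suppose that $a_0P(s_0)=0$ for a constant row $a_0\neq0$. Then $b=a_0P/(s-s_0)$ defines a torsion element
of $\Sigma_{\Mik}$. It is nonzero, because $b=aP$ would force $a=a_0/(s-s_0)$. Conversely, let $\mu$ have
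no zeros, and let $gb=aP$ for rows $a,b$ over $\Mik$ and a nonzero $g\in\Mik$. Near each point some
submatrix of order $q$ is invertible, so $a/g$ is entire. Its entries therefore belong to $\Mik$, and the
class of $b=(a/g)P$ is zero.

Clearly (1) implies (2). If (2) holds, the injective map $a\mapsto aP$ splits, and $P$ has a right inverse
over $\Mik$. By the Cauchy--Binet formula, $1$ is a combination of the minors of order $q$. By
Proposition~\ref{prop:union} its coefficients lie in some $\A_{p_\Omega}$, which gives (3).

Assume (3), and enlarge $\Omega$ so that the entries of $P$ lie in $\A=\A_{p_\Omega}$.
Theorem~\ref{thm:hor} gives $I_q(P)=\A$, and hence $I_k(P)=\A$ for all $k\leqslant q$. Thus
Proposition~\ref{prop:smith} applies. The product of the $\delta_k$ generates $I_q(P)$, so they are all
units, and (1) follows.

Finally, since $\Omega$ is Lipschitz, (3) implies $\omega_c\leqslant K\Omega$ for large $c$, which gives
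(4). If (4) holds, then $\omega_c$ is finite and Lipschitz, and
$\log(1/\mu(s))\leqslant c|\re s|+\omega_c(\im s)$. So (3) holds with
$\Omega(\tau)=\omega_c(\tau)+\log(\e+|\tau|)$.
\end{proof}

\subsection{Controllability of trajectories}
Let $\mathscr F$ be the space of Gevrey functions on $\R$ of a fixed order in $(1,2)$. If all $a_i$ are
positive, $\mathscr F$ may also be the space of smooth functions or that of distributions. By \eqref{eq:p0}
and the Paley--Wiener theorem for ultradistributions \cite{Kom77}, the elements of $\A_0$ act on
$\mathscr F$ as convolutions with compactly supported kernels. Moreover, $\mathscr F$ admits multiplication
by cut-off functions.

\begin{definition}[cf.\ \cite{Wil91}]
A \emph{trajectory} is a solution $\bc\in\mathscr F^n$ of $P\bc=0$. The system is \emph{behaviourally
controllable} if, for any two trajectories, there is a third which agrees with the first near $t=-\infty$
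and with the second near $t=+\infty$.
\end{definition}

\begin{corollary}\label{cor:behav}
In the situation of Theorem~\ref{thm:main}, let $\theta\notin\Exc$. Then the system is behaviourally
controllable if and only if it is spectrally controllable.
\end{corollary}
\begin{proof}
In the variables $\boldsymbol y=V^{-1}\bc$ the equations read $\delta_ky_k=0$ for $k\leqslant r$. Since $V$
and $V^{-1}$ have compact support, this change of variables preserves behavioural controllability. If the
system is spectrally controllable, the $\delta_k$ are units. Then $y_1=\dots=y_r=0$, and the other components
are arbitrary and can be joined by a cut-off function.

Otherwise $\delta_k(s_0)=0$ for some $k$ and $s_0$, and $\e^{s_0t}$ solves the $k$th equation. Suppose that a
solution $y_k$ vanishes near $-\infty$ and equals $\e^{s_0t}$ near $+\infty$. It has a Laplace transform in a
right half plane, and the product of this transform with $\delta_k\neq0$ is zero. Hence $y_k=0$, a
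contradiction.
\end{proof}

\section{An example: two strings with a common input}\label{sec:example}
We return to the example of \cite[Section~5]{WM}, now with Dirichlet conditions and incommensurate lengths:
\begin{equation}\label{eq:strings}
 \partial_x^2w_i=s^2w_i,\qquad w_i(0)=u,\qquad w_i(\ell_i)=0,\qquad i=1,2 .
\end{equation}
Write $S(x)=\sinh(xs)/s$ and $v_i=-\partial_xw_i(\ell_i)$. Then $w_i(x)=S(\ell_i-x)v_i$ and $u=S(\ell_i)v_i$.
The system module is thus generated by $v_1,v_2$, with presentation matrix
\[
 \big(S(\ell_1),\ -S(\ell_2)\big).
\]
Its entries have no common zero exactly when $\alpha=\ell_2/\ell_1$ is irrational. In that case let
$q_1<q_2<\dots$ be the denominators of the convergents of $\alpha$, and let $\|\cdot\|$ denote the distance to
$\Z$. We use the following facts \cite{Khi64}. One has $q_{\nu+2}\geqslant2q_\nu$ and
$1/(2q_{\nu+1})<\|q_\nu\alpha\|<1/q_{\nu+1}$. If $k$ is large and $\|k\alpha\|<1/(2k)$, then by Legendre's
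theorem $k=jq_\nu$ and $\|k\alpha\|=j\|q_\nu\alpha\|$ for some $j$ and $\nu$.

\begin{theorem}\label{thm:strings}
Let $\ell_1,\ell_2>0$ have an irrational ratio $\alpha$. Then the system \eqref{eq:strings} is spectrally
controllable and $\Sigma_{\Mik}$ is torsion free. This module is free if and only if
\begin{equation}\label{eq:ell2}
 \sum_{\nu}\Big(\frac{\log q_{\nu+1}}{q_\nu}\Big)^2<\infty .
\end{equation}
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:all}, which gives the first assertion at once. After rescaling time we may assume
$\ell_1=\pi$, so that
\[
 \mu(s)=\big(|\sinh\pi s|+|\sinh\pi\alpha s|\big)/|s| .
\]

Suppose that the module is free, and take $c$ as in condition (4). Since $\mu(\ii q_\nu)\leqslant\pi/q_{\nu+1}$,
we have
\[
 \omega_c(\tau)\geqslant H_\nu-c|\tau-q_\nu|,\qquad H_\nu=\log(q_{\nu+1}/\pi).
\]
For large $\nu$ put $\varrho_\nu=\min\{H_\nu/(2c),q_\nu/2\}$. Then $\omega_c\geqslant c\varrho_\nu$ on
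$[q_\nu,q_\nu+\varrho_\nu]$, and no point lies in more than two of these intervals. Condition (4) therefore gives
$\sum_\nu\varrho_\nu^2/q_\nu^2<\infty$. In particular $\varrho_\nu=H_\nu/(2c)$ for large $\nu$, and
\eqref{eq:ell2} follows.

Conversely, assume \eqref{eq:ell2}. Put $h_k=\log(1/\|k\alpha\|)$ for integers $k\neq0$, and $h_0=0$. For large
$k$, either $h_k\leqslant\log(2k)$, or $k=jq_\nu$ and $h_k\leqslant\log(2q_{\nu+1})$. Hence
\begin{equation}\label{eq:hk}
 \sum_{k\geqslant1}\frac{h_k^2}{k^2}\leqslant K+\sum_\nu\sum_{j\geqslant1}\frac{\log^2(2q_{\nu+1})}{j^2q_\nu^2}<\infty .
\end{equation}
In particular $h_k=o(|k|)$, so that
\[
 \Omega(\tau)=\log(\e+|\tau|)+\sup_{k\in\Z}\,(h_k-|\tau-k|)^+
\]
is finite and Lipschitz. For large $|k|$, the $k$th term of the supremum contributes $O(h_k^2/k^2)$ to
$\int\Omega(\tau)(1+\tau^2)^{-1}d\tau$. Thus $\Omega$ is a majorant.

Given $s$, let $k$ be an integer nearest to $\im s$. We have $|\sinh\pi s|\geqslant2\dist(s,\ii\Z)=2|s-\ii k|$ and
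\[
 \|k\alpha\|\leqslant\dist(\alpha s,\ii\Z)+\alpha|s-\ii k| .
\]
It follows that $\mu(s)\geqslant2$ if $k=0$, and that $|s|\,\mu(s)\geqslant\|k\alpha\|/K$ otherwise. Since
$h_k\leqslant\Omega(\im s)$, we obtain $\mu\geqslant\e^{-Kp_\Omega}$, which is condition (3).
\end{proof}

Condition \eqref{eq:ell2} is weaker than Brjuno's condition, in which the same terms appear without the square.
It is satisfied by all irrational numbers that are not Liouville numbers, and also by some that are.

\begin{corollary}\label{cor:sharp}
For every $l\geqslant2$ there is a network with $l$ branches such that the lengths for which $\Sigma_{\Mik}$ is
torsion free but not free form a residual subset of $(0,\infty)^l$ of Hausdorff dimension exactly $l-1$.
\end{corollary}
\begin{proof}
Add to \eqref{eq:strings} another $l-2$ strings without boundary conditions. This adds zero columns to $P$ and does
not change the criteria of Theorem~\ref{thm:all}. The irrational $\alpha>0$ with $\|k\alpha\|<\e^{-k}$ for infinitely
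many $k$ form a dense $G_\delta$ set. For them the left hand side of \eqref{eq:hk} diverges, so \eqref{eq:ell2} fails.
The set in question is therefore residual, and it contains the positive part of a hyperplane $\ell_2=\alpha\ell_1$.
Its dimension is at most $l-1$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:small}
Over the ring $\mathcal R_\R$ of \cite{WM}, the module of \eqref{eq:strings} is not free for any irrational $\alpha$.
Indeed, this ring is contained in $\C(s)[\e^{xs}:x\in\R]$, which is the group algebra of $\R$ over $\C(s)$. The
homomorphism $\e^{xs}\mapsto1$ annihilates both $S(\ell_1)$ and $S(\ell_2)$, so the presentation matrix has no right
inverse. Thus Theorem~\ref{thm:main} would be false over $\mathcal R_\R$.
\end{remark}

\section{Conclusion}
The equivalence of freeness, torsion freeness and spectral controllability does not require commensurate lengths or
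branches of one type. For a given network it holds over $\A_0$ for all lengths outside a set whose codimension is at
least one, and this codimension is optimal. For independent boundary conditions and arbitrary lengths, the difference
between freeness and spectral controllability over $\Mik$ is measured exactly by a logarithmic integral.

For $d\geqslant2$ the proof does not decide whether a prescribed length vector is exceptional. It would be of interest
to know whether algebraic lengths can be exceptional for networks with algebraic coefficients, and to have an algorithm
for the matrices $U$ and $V$.

\appendix
\section{Growth of Mikusi\'nski operators with compact support}\label{sec:app}
This appendix proves Proposition~\ref{prop:union}. The ideas belong to the circle of the Beurling--Malliavin theorem.
Lemma~\ref{lem:weight} is in the spirit of Koosis's majorization of Lipschitz weights \cite{Koo}, and
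Lemma~\ref{lem:area} is closely related to Beurling's minimum principle \cite{Beu65}. We prove the latter lemma by the
area theorem, using level sets that also occur in \cite{Bia97}. Throughout, $s=\xi+\ii\tau$.

\subsection{Majorants define weights}
\begin{lemma}\label{lem:weight}
For every majorant $\Omega$, the function $p_\Omega$ is a weight and $\A_{p_\Omega}\subset\Mik$.
\end{lemma}
\begin{proof}
The inclusion and the first two properties of a weight are immediate. Let $h$ be a positive multiple of $\Omega$ with
Lipschitz constant at most $1/4$. For $y\in\R$ consider the subharmonic function
\[
 v_y(s)=\big|\re\sqrt{(s-\ii y)^2+h(y)^2}\big| .
\]
Write $t=\tau-y$, and let $X+\ii Y$ be the square root. Then $XY=\xi t$ and $X^2-Y^2=\xi^2-t^2+h(y)^2$. Since
$X^2+Y^2\leqslant\xi^2+t^2+h(y)^2$, we have $X^2\leqslant\xi^2+h(y)^2$.

If $|t|<2h(y)$, then $h(y)\leqslant2h(\tau)$, and so $|X|\leqslant|\xi|+2h(\tau)$. If $|t|\geqslant2h(y)$ and
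$|X|>|\xi|$, then $Y^2\geqslant t^2-h(y)^2\geqslant t^2/4$, and so $|X|\leqslant2|\xi|$. Taking $y=\tau$ for the lower
bound, we find
\[
 \sqrt{\xi^2+h(\tau)^2}\leqslant\sup_yv_y(s)\leqslant2|\xi|+2h(\tau).
\]
The upper semicontinuous regularization of the supremum is subharmonic and satisfies the same bounds.
\end{proof}

\subsection{Every operator has a majorant}
For a positive measure $\nu$ on $\R$ put $W_\nu(s)=\int|s-\ii t|^{-2}d\nu(t)$.

\begin{lemma}\label{lem:area}
If $\int(1+t^2)^{-1}d\nu(t)<\infty$ and $c>0$, then $(1+|s|^2)^{-1}$ is integrable over the set $\{W_\nu>c\}$.
\end{lemma}
\begin{proof}
We first show that, for finite $\nu$ with compact support,
\begin{equation}\label{eq:weak}
 \area\{W_\nu>c\}\leqslant2\pi\nu(\R)/c .
\end{equation}
By approximation and Fatou's lemma, we may assume that $\nu$ consists of finitely many atoms. By Sard's theorem, we may
assume that $c$ is a regular value of $W_\nu$. Then $B=\{W_\nu\geqslant c\}$ is compact with smooth boundary, and its
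interior contains the poles of
\[
 g(s)=g_1+\ii g_2=\int\frac{d\nu(t)}{s-\ii t}.
\]
Since $g_1=\xi W_\nu$, we have $g_1=c\xi$ on $\partial B$. The residue theorem and Stokes's formula give
\[
 2\pi\nu(\R)=\oint_{\partial B}(g_1\,d\tau+g_2\,d\xi)
 =c\area B+\frac1c\oint_{\partial B}g_2\,dg_1
 =c\area B+\frac1c\iint_{\C\setminus B}|g'|^2 .
\]
This proves \eqref{eq:weak}.

In the general case let $2^j\leqslant|s|<2^{j+1}$ and $J_j=\{t:2^{j-1}\leqslant|t|\leqslant2^{j+2}\}$. The complement of
$J_j$ contributes at most $K\int(t^2+4^j)^{-1}d\nu(t)$ to $W_\nu(s)$, and this tends to zero as $j\to\infty$. For large
$j$, the part of $\{W_\nu>c\}$ in the annulus therefore has area at most $4\pi\nu(J_j)/c$ by \eqref{eq:weak}. Finally,
$\sum_{j\geqslant1}4^{-j}\nu(J_j)<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:union}]
By Lemma~\ref{lem:weight}, it remains to show that each $f\in\Mik$ lies in some $\A_{p_\Omega}$. Let
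$d\nu(t)=\pi^{-1}\log^+|f(\ii t)|\,dt$ and $W=W_\nu$. Functions of the Cartwright class satisfy the Poisson estimate
\cite[Lecture~16]{Lev96}
\begin{equation}\label{eq:poisson}
 \log^+|f(s)|\leqslant K|\xi|+|\xi|\,W(s),\qquad\xi\neq0 .
\end{equation}
Define
\[
 \Omega_0(\tau)=\sup\big\{(|\re s'|-|\im s'-\tau|)^+:W(s')>1\big\},
\]
with $\sup\emptyset=0$. By dominated convergence, $W$ tends to zero at infinity in the sectors $|\tau|\leqslant|\xi|$.
Hence $\Omega_0(0)$ is finite, and $\Omega_0$ is finite everywhere with Lipschitz constant at most $1$.

If $|\xi|<\Omega_0(\tau)$, there is $s'$ with $W(s')>1$ and $|s-s'|\leqslant2|\re s'|$. Then
$|s-\ii t|\leqslant3|s'-\ii t|$ for all real $t$, and so $W(s)>1/9$. On the region $\{|\xi|<\Omega_0(\tau)\}$ we also
have $|s|\leqslant K(1+|\tau|)$. Lemma~\ref{lem:area} therefore shows that
$\int\Omega_0(\tau)(1+\tau^2)^{-1}d\tau<\infty$.

Now fix $s$ and put $\varrho=1+|\xi|+\Omega_0(\tau)$. Since $\varrho>\Omega_0(\tau)$, we have
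$W(\varrho+\ii\tau)\leqslant1$. For $0<|\xi'|\leqslant2\varrho$ and real $t$,
\[
 \int_{\tau-\varrho}^{\tau+\varrho}\frac{|\xi'|\,d\tau'}{\xi'^2+(\tau'-t)^2}
 \leqslant\frac{K\varrho^2}{\varrho^2+(\tau-t)^2},
\]
as one sees by separating the cases $|\tau-t|\leqslant2\varrho$ and $|\tau-t|>2\varrho$. Average \eqref{eq:poisson} over
the disc of radius $\varrho$ about $s$. Since $\log^+|f|$ is subharmonic, this gives
\[
 \log^+|f(s)|\leqslant K\varrho+K\varrho\,W(\varrho+\ii\tau)\leqslant K\varrho .
\]
Thus $f\in\A_{p_\Omega}$ for the majorant $\Omega(\tau)=\Omega_0(\tau)+\log(\e+|\tau|)$.
\end{proof}

\end{document}
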